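# On the Optimal Rate of Out-of-distribution Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) adversarial robustness asks for a predictor that resists attacks in environments other than those it was trained on. For $t$ training environments with $n$ examples each, Zou and Liu bound the target adversarial risk through adversarial Rademacher complexities. These need not be small even at constant VC dimension. We show that every hypothesis can be repaired, by voting, so that a bound of the same form holds with remainder $O(\sqrt{d\ln(etn/d)/n})$. Here $d$ is the ordinary VC, graph or pseudo-dimension, and the perturbation sets are arbitrary. We also prove a matching lower bound for every learner when $t\ge2$ and $n\ge d\min\{t,d\}$. For one environment, robust binary classification was recently shown to have the classical rate $\sqrt{d/n}$. For two, the minimax rate is therefore strictly larger, namely $\Theta(\sqrt{d\ln(en/d)/n})$.

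## 1 Introduction

A deployed model often meets two difficulties together. Its inputs come from an environment that differs from the training environments, and an attacker may perturb them. Zou and Liu [23] found that standard OOD algorithms break under such attacks, and developed a theory of **OOD adversarial robustness**. Their bound for a limited number of environments [23, Theorem 3.3] states, in the notation of §3, that with probability at least $1-\delta$ every $h\in\mathcal H$ satisfies

$$
\begin{aligned}
\mathcal R_{\mathcal T}(h)\le{}&\frac1t\sum_i\mathcal R_{\widehat{\mathcal D}_i}(h)+\frac1t\sum_{i,j}\lambda_j^\star\,\mathrm{disc}_{\mathcal H}(\widehat{\mathcal D}_i,\widehat{\mathcal D}_j)+\mathrm{disc}_{\mathcal H}(\mathcal T,\mathcal D_{\lambda^\star})\\
&+4\mathfrak R_{tn}+2\mathfrak R_n+O\Big(U\sqrt{\ln(16t/\delta)/n}\Big).
\end{aligned}\tag{1}
$$

Here $\mathcal D_{\lambda^\star}$ is the mixture of training environments nearest to the target $\mathcal T$, and $\mathfrak R$ is the Rademacher complexity of the adversarial loss class.

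The ordinary dimension $d$ of $\mathcal H$ does not control $\mathfrak R$ [13]. For a single environment this obstacle has been removed: Hanneke and Shaeiri [7] attain excess risk $O(\sqrt{d/n})$ in binary classification against every adversary. It is natural to expect the same for a bounded number of environments. We show that this is false, and we determine the correct rate.

Table 1: Excess of the worst risk over mixtures of the training environments, for binary classification at constant confidence.

| Setting | Excess risk | Source |
|---|---|---|
| no adversary, any $t$ | $O(\sqrt{(d+\ln t)/n})$ | uniform convergence |
| any adversary, $t=1$ | $\Theta(\sqrt{d/n})$ | [7] |
| any adversary, any $t$ | $O(\mathfrak R_n+\mathfrak R_{tn}+\sqrt{\ln(2t)/n})$, possibly constant | [23] |
| any adversary, any $t$ | $O(\sqrt{d\ln^2(tn)/n})$ | argument of [12], see §2.3 |
| any adversary, any $t$ | $O(\sqrt{d\ln(etn/d)/n})$ | **Corollary 3.2** |
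| worst adversary, $t\ge2$, $n\ge d\min\{t,d\}$ | $\Omega(\min\{1,\sqrt{d\ln(etn/d)/n}\})$ | **Theorem 3.3** |

We make three **contributions**:

1. We replace the Rademacher terms of (1) by a remainder that does not depend on the adversary, simultaneously for all $h\in\mathcal H$. The price is that $h$ is repaired before it is deployed. The result covers binary classification, multi-class classification and regression.
2. We prove a matching lower bound, which holds for improper learners and already for two environments.
3. We show that the repair, and the resulting change in the distance term, cannot be avoided.

After reviewing earlier work in §2, we state the theorems in §3 and describe the algorithm in §4. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Adversarial Robustness

Adversarial Rademacher complexity has been bounded for particular models [21] and for small perturbation sets [4]. Montasser, Hanneke and Srebro [13] show that VC classes are robustly learnable, though in general only improperly. Their bound can be exponential in $d$. It is extended to multi-class problems in [20] and to regression in [3]. Montasser [12] obtains linear dependence on $d$ by bagging. Hanneke and Shaeiri [7] obtain the optimal realizable and agnostic binary rates by binomial bagging. All of these results concern one distribution.

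### 2.2 Out-of-distribution generalization

Comparing the target with the convex hull of the sources appears in [1], and minimizing the worst risk over that hull appears in [11, 16]. Multi-distribution learning studies the same objective with adaptive sampling [15, 22], and [9] studies the difficulty of making its predictors deterministic. In [5] an adversary chooses the domains. None of these bounds concerns perturbed test inputs.

### 2.3 Works closest to ours

The setting and the form of the bound come from [23]. The agnostic bound of [12, Corollary 1] is stated for $t=1$. Its compression argument, applied to the pooled sample, gives the fourth row of Table 1. We know of no better general bound for $t\ge2$, and of no earlier lower bound exceeding the order $\sqrt{d/n}$ for fixed $t$.

Several tools are borrowed:

- Lemma A.1 is the binomial-bagging argument of [7], applied to mixtures of hypotheses.
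- Lemma A.2 is a version of the weighted-shattering lemma in [18, Lemma 9], and we claim no novelty for it. Related counts of shattered sets appear in [14, 10, 2].
- Reweighting examples comes from boosting [6], and subsampling voters comes from [17].
- Building a list on one sample and validating it on another follows [8].
- Proposition 3.4 uses attack points private to each hypothesis, as in [13].

The new steps are the covering theorem for adversarial losses (Theorem 4.1), its conversion into a bound for all hypotheses, and the lower-bound constructions.

## 3 Theoretical Analysis of the Optimal Rate

**Notations.** We write $[n]=\{1,\dots,n\}$, and $\Delta^{t-1}$ for the probability simplex in $\mathbb R^t$. The letters $C,c$ denote positive universal constants that may change between occurrences. As usual, all events considered are assumed measurable.

**Setups.** The learner knows a nonempty class $\mathcal H$ of functions $\mathcal X\to\mathcal Y$, a loss $\ell:\mathcal Y\times\mathcal Y\to[0,U]$, and nonempty perturbation sets $\mathcal B(x)\subseteq\mathcal X$. The adversarial risk and the discrepancy of [23] are

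$$
\mathcal R_{\mathcal D}(f)=\mathbb E_{(x,y)\sim\mathcal D}\sup_{x'\in\mathcal B(x)}\ell(f(x'),y),\qquad
\mathrm{disc}_{\mathcal F}(P,Q)=\sup_{f\in\mathcal F}|\mathcal R_P(f)-\mathcal R_Q(f)|.
$$

The learner receives $n$ independent examples from each of $\mathcal D_1,\dots,\mathcal D_t$, with empirical distributions $\widehat{\mathcal D}_j$. It may use randomness, but it outputs one function $\mathcal X\to\mathcal Y$, which the attacker sees. Put

$$
\mathcal D_\lambda=\sum_j\lambda_j\mathcal D_j,\qquad \mathrm{OPT}=\inf_{h\in\mathcal H}\max_{j\in[t]}\mathcal R_{\mathcal D_j}(h).
$$

Let the integer $d\ge1$ bound the VC dimension of the sets $\{(x,y,s):\ell(h(x),y)>s\}$, $h\in\mathcal H$. This is the pseudo-dimension of the ordinary loss class, and it does not involve $\mathcal B$. For the 0–1 loss it is the VC dimension of a binary class and the graph dimension of a multi-class one.

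**Assumption 1.** For every finitely supported distribution $p$ on $\mathcal Y$ there is a label $\mathrm{vote}(p)$ such that, for all $y$ and $s$,

$$
p\{y':\ell(y',y)\le s\}>\tfrac12\ \Longrightarrow\ \ell(\mathrm{vote}(p),y)\le s .
$$

For the 0–1 loss, a most likely label has this property. For $\mathcal Y=\mathbb R$, a median has it whenever the sublevel sets of $\ell(\cdot,y)$ are intervals. This includes the clipped absolute and squared losses and all bounded monotone margin losses.

### 3.1 An Upper Bound with Limited Environments

Algorithm 1 uses the sample to assign to each $h\in\mathcal H$ a *repair* $\tilde h:\mathcal X\to\mathcal Y$. Let $\widetilde{\mathcal H}=\{\tilde h:h\in\mathcal H\}$, and set

$$
L=\ln\frac{etn}{d},\qquad \varepsilon=\sqrt{\frac{dL+\ln(1/\delta)}{n}} .
$$

**Theorem 3.1.** *Suppose Assumption 1 holds, $n\ge d$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the sample and the algorithm, for all $h\in\mathcal H$, all targets $\mathcal T$ and all $\lambda\in\Delta^{t-1}$,*

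$$
\mathcal R_{\mathcal T}(\tilde h)\le\sum_{j=1}^t\lambda_j\mathcal R_{\widehat{\mathcal D}_j}(h)+\mathrm{disc}_{\widetilde{\mathcal H}}(\mathcal T,\mathcal D_\lambda)+CU\varepsilon .
$$

**Corollary 3.2.** *Under the same conditions, let $\hat h$ minimize $\max_j\mathcal R_{\widehat{\mathcal D}_j}(h)$ over $\mathcal H$ to within $U/n$, and let $\hat f$ be its repair with confidence parameter $\delta/2$. With probability at least $1-\delta$, for all $\mathcal T$,*

$$
\mathcal R_{\mathcal T}(\hat f)\le \mathrm{OPT}+\min_{\lambda\in\Delta^{t-1}}\mathrm{disc}_{\widetilde{\mathcal H}}(\mathcal T,\mathcal D_\lambda)+CU\varepsilon .
$$

**Remark 1.** The right side of Theorem 3.1 contains the *training* risks of $h$. Thus $\tilde h$ attains these risks on new data, up to $CU\varepsilon$, however badly $h$ overfits. For $\lambda=\lambda^\star$, the first term is at most the first two terms of (1), because $\mathcal R_{\widehat{\mathcal D}_j}(h)\le\mathcal R_{\widehat{\mathcal D}_i}(h)+\mathrm{disc}_{\mathcal H}(\widehat{\mathcal D}_i,\widehat{\mathcal D}_j)$. The distance term is zero for $\mathcal T=\mathcal D_\lambda$, and never exceeds $U$ times the total variation distance.

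### 3.2 A Matching Lower Bound

The following example shows where the logarithm comes from.

**Example 1.** Let $\Omega=\mathbb F_q^{d+1}$. For $\theta\in\mathbb F_q^d$, let $h_\theta$ be positive exactly on the hyperplane $x_{d+1}=\sum_{i\le d}\theta_ix_i$. The first environment shows uniformly random points of $\Omega$ with label $+1$. The second shows negative examples whose perturbation sets contain random parabolas.

The first environment forces a good predictor to be positive on almost a $1/q$ fraction of $\Omega$. Among sets of about this size, hyperplanes nearly minimize the chance of meeting a uniformly random parabola. If the parabolas are slightly biased to avoid one hyperplane, the learner must essentially identify it among $q^d$ candidates. This takes order $d\ln q$ nats of information, although the VC dimension is at most $d$.

**Theorem 3.3.** *Let $t\ge2$ and $n\ge d\ge1$, and use the 0–1 loss. There are a finite $\mathcal X$, a binary class $\mathcal H$ of VC dimension at most $d$, and sets $\mathcal B(x)\ni x$ with the following property. For every learner there are $\mathcal D_1,\dots,\mathcal D_t$ such that, with probability at least $1/2$, its output $\hat f$ satisfies*

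$$
\max_j\mathcal R_{\mathcal D_j}(\hat f)>\mathrm{OPT}+c\min\left\{1,\sqrt{\frac dn\ln\Big(\frac{en}d\Big(1+\frac td\Big)\Big)}\right\}.
$$

**Remark 2.** We have $t\le(1+t/d)\min\{t,d\}$. If $n\ge d\min\{t,d\}$, the logarithm in Theorem 3.3 is therefore at least $L/2$. For $t\ge2$ in this range, the minimax excess risk at confidence $2/3$, for the worst class and adversary, is

$$
\Theta\Big(\min\Big\{1,\sqrt{d\ln(etn/d)/n}\Big\}\Big).
$$

This includes the regime of [23], where $t$ is bounded and $n$ is large. The proof of Corollary 3.2 turns any repair into a learner at an additive cost of $O(\sqrt{\ln(2t)/n})$. Hence, for fixed $t\ge2$, the order of the remainder in Theorem 3.1 is also optimal.

### 3.3 Why the Repair Is Needed

Theorem 3.1 differs from (1) in deploying $\tilde h$ and in measuring distance with $\widetilde{\mathcal H}$. The next result addresses both differences.

**Proposition 3.4.** *For all $t,n$ and $\eta\in(0,1)$, there are a binary class $\mathcal H$ of VC dimension at most $2$ and perturbation sets with the following property under the 0–1 loss. For every learner there are $\mathcal D_1=\dots=\mathcal D_t=\mathcal D$ and $\mathcal T$ with $\mathrm{OPT}=0$ and $\mathrm{disc}_{\mathcal H}(\mathcal T,\mathcal D)\le\eta$, such that $\mathcal R_{\mathcal T}(\hat f)=1$ with probability at least $1/2$.*

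**Remark 3.** Apply this to the learner that repairs a hypothesis of zero training risk. It shows that no repair can keep $\mathrm{disc}_{\mathcal H}$ and have a remainder that vanishes uniformly over classes of dimension $2$. If $\hat f\in\mathcal H$, the same event gives $\mathcal R_{\mathcal D}(\hat f)\ge1-\eta$. So the repair must leave $\mathcal H$, even when the target is a training environment.

## 4 Algorithm

### 4.1 A Short List of Votes

A *marked example* is a triple $z=(x,y,s)$. A predictor $f$ *fails* $z$ if $\ell(f(x'),y)>s$ for some $x'\in\mathcal B(x)$, and *passes* $z$ otherwise. If the mark $s$ is uniform on $[0,U]$, then

$$
U\cdot\mathbb P_s\{f\text{ fails }(x,y,s)\}=\sup_{x'\in\mathcal B(x)}\ell(f(x'),y).\tag{2}
$$

A *mixture* is a finitely supported distribution $w$ on predictors. Let $\mathrm{Vote}(w)(x)$ be the vote of the law of $f(x)$ for $f\sim w$, and put

$$
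\varphi(w,z)=\max_{x'\in\mathcal B(x)}w\{f:\ell(f(x'),y)>s\}.
$$

Assumption 1 gives

$$
\mathrm{Vote}(w)\text{ fails }z\ \Longrightarrow\ \varphi(w,z)\ge\tfrac12\ \Longrightarrow\ w\{f:f\text{ fails }z\}\ge\tfrac12.\tag{3}
$$

For each finite multiset $A$ of marked examples, fix a mixture $w_A$ on $\mathcal H$ that minimizes $\sum_{z\in A}\varphi(w,z)$ to within $1$. Let $m=C_1d$, where the integer $C_1$ is chosen in Lemma A.1. For a multiset $\kappa$ of size $m$, let $\bar w_\kappa=\mathbb E\,w_A$, where $A$ keeps each entry of $\kappa$ independently with probability $1/2$. Define the *voter* $g_\kappa=\mathrm{Vote}(\bar w_\kappa)$.

Given marked examples $(z_i)_{i\in I}$, let $\mathcal G_I$ consist of one fixed $g_0\in\mathcal H$ and all $g_\kappa$ with $\kappa$ drawn from these examples, repetitions allowed.

**Theorem 4.1.** *Let $n\ge d$ and $|I|\le tn$. There is a family $\Pi$ of at most $e^{CdL}$ mixtures on $\mathcal G_I$ with the following property. For every $h\in\mathcal H$, some $\pi\in\Pi$ satisfies*

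$$
\pi\{g:g\text{ fails }z_i\}\le\tfrac14
$$

*for all but at most $d$ of the indices $i\in I$ for which $h$ passes $z_i$.*

Ordinary boosting uses order $L$ voters and spends order $dL$ bits to name each one. Theorem 4.1 needs only $O(dL)$ bits in total.

### 4.2 Repairing Every Hypothesis

Index the pooled sample by $[N]$, where $N=tn$, and let $S_j$ be the indices from environment $j$. A hypothesis may overfit any one validation set, so we use many random splits.

> **Algorithm 1 (Repair)**
>
> **Input:** the sample and $\delta$. Put $k=\lceil\log_2(2(n+1)^N/\delta)\rceil$.
>
> Run $k$ independent trials. In each trial:
>
> 1. Give every example an independent uniform mark in $[0,U]$, obtaining $z_1,\dots,z_N$.
> 2. Put each index into $I$ independently with probability $1/2$.
> 3. Using only $(z_i)_{i\in I}$, choose $\Pi$ as in Theorem 4.1, and let $\mathcal F=\{\mathrm{Vote}(\pi):\pi\in\Pi\}$.
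> 4. Define $\widehat E_j(f)=\frac{2U}{n}\,|\{i\in S_j\setminus I:f\text{ fails }z_i\}|$.
>
> **Output:** for $h\in\mathcal H$, choose a trial and an $f$ in its list that minimize $\max_j\big(\widehat E_j(f)-\mathcal R_{\widehat{\mathcal D}_j}(h)\big)$, and set $\tilde h=f$.

## 5 Conclusion

With a fixed number $t\ge2$ of environments, OOD adversarial robustness for VC classes has minimax rate $\sqrt{d\ln(en/d)/n}$. The logarithm disappears if there is no adversary or only one environment.

Three limits remain. Algorithm 1 is not computationally efficient. Optimality is in the worst case over classes and adversaries, so (1) can be smaller for a particular model, and (1) does not need Assumption 1. Finally, when $n<d\min\{t,d\}$, the logarithms in our two bounds can differ by up to $\ln\min\{t,d\}$.

## A Proofs

Besides Hoeffding's inequality and the minimax theorem for finite games, we use one standard fact [19, Chapter 5]. If $V\subseteq\{0,1\}^p$ has VC dimension at most $d$ and the $\sigma_i$ are independent uniform signs, then

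$$
\mathbb E\max_{v\in V}\sum_{i=1}^p\sigma_iv_i\le C_0\sqrt{dp}\tag{A.1}
$$

for a universal constant $C_0$.

### A.1 Proof of the Covering Theorem

**Lemma A.1.** *There is a universal $C_1$ with the following property. Let $Q$ be a finitely supported distribution on marked examples. If a mixture $w^\star$ on $\mathcal H$ has $\mathbb E_Q\varphi(w^\star,z)\le1/32$, then some $\kappa$ drawn from the support of $Q$ has $Q\{z:g_\kappa\text{ fails }z\}\le1/8$.*

*Proof of Lemma A.1.* Fix $z_1,\dots,z_{m+1}$. Let $A$ be a uniformly random subset of $[m+1]$, identified with the corresponding multiset. Put $w^{-i}=\mathbb E[w_A\mid i\notin A]$. This is $\bar w_\kappa$ for the $m$ examples other than $z_i$.

Choose $x_i'\in\mathcal B(x_i)$ attaining the maximum in $\varphi(w^{-i},z_i)$. This choice does not depend on $A$. The function $\varphi_i(w)=w\{h:\ell(h(x_i'),y_i)>s_i\}$ is linear in $w$ and at most $\varphi(w,z_i)$. Let $\sigma_i=1$ for $i\notin A$ and $\sigma_i=-1$ for $i\in A$. Then

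$$
\sum_i\varphi(w^{-i},z_i)=2\,\mathbb E\sum_{i\notin A}\varphi_i(w_A)
=2\,\mathbb E\sum_{i\in A}\varphi_i(w_A)+2\,\mathbb E\sum_i\sigma_i\varphi_i(w_A).
$$

By the choice of $w_A$, the first term on the right is at most $\sum_i\varphi(w^\star,z_i)+2$. By linearity and (A.1), the second is at most $2C_0\sqrt{d(m+1)}$.

Now draw the $z_i$ independently from $Q$, take expectations and divide by $m+1$. For a large enough $C_1$,

$$
\mathbb E_{\kappa\sim Q^m}\mathbb E_{z\sim Q}\,\varphi(\bar w_\kappa,z)\le\frac1{32}+\frac2{m+1}+2C_0\sqrt{\frac d{m+1}}\le\frac1{16}.
$$

Fix a $\kappa$ that is no worse than average, and apply (3) and Markov's inequality. □

For the next lemma, let $\Xi$ be a finite set, $V\subseteq\{0,1\}^\Xi$ and $u:\Xi\to[0,\infty)$. Let $\mathrm{Sh}(V)$ be the family of sets shattered by $V$. It contains $\emptyset$ if $V$ is nonempty, and it is empty otherwise. Define

$$
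Z_u(V)=\sum_{S\in\mathrm{Sh}(V)}\prod_{\xi\in S}u(\xi),\qquad
\|h-h'\|_u=\sum_\xi u(\xi)|h(\xi)-h'(\xi)|,
$$

and $\Gamma_u(V)=\sqrt{|V|}/Z_u(V)$ for nonempty $V$.

The quantity $Z_u(V)$ is nondecreasing in $u$ and in $V$. For nonempty $V$ of VC dimension at most $d$, and any $u'\ge0$,

$$
Z_u(V)\ge1,\qquad Z_{2u}(V)\le2^dZ_u(V),\qquad Z_{u+u'}(V)\le e^{\sum_\xi u'(\xi)}Z_u(V).\tag{A.2}
$$

For the last inequality, expand the products. Subsets of shattered sets are shattered, so $Z_{u+u'}(V)\le Z_u(V)\prod_\xi(1+u'(\xi))$.

**Lemma A.2** (cf. [18, Lemma 9]). *If $V$ is nonempty and has VC dimension at most $d$, then some nonempty $V'\subseteq V$ has $\|\cdot\|_u$-diameter at most $5d$ and $\Gamma_u(V')\ge\Gamma_u(V)/\sqrt2$.*

*Proof of Lemma A.2.* Let $A$ maximize $\Gamma_u$ over the nonempty subsets of $V$. Fix $\xi$, and put $A_b=\{h\in A:h(\xi)=b\}$ and $p_b=|A_b|/|A|$ for $b=0,1$. Maximality gives $Z_u(A_b)\ge\sqrt{p_b}\,Z_u(A)$, which also holds when $A_b$ is empty.

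A set shattered by $A_0$ or by $A_1$ is shattered by $A$. If $S$ is shattered by both, then $\xi\notin S$ and $A$ shatters $S\cup\{\xi\}$. Hence

$$
u(\xi)\big(Z_u(A_0)+Z_u(A_1)-Z_u(A)\big)\le\sum_{S\in\mathrm{Sh}(A):\,\xi\in S}\ \prod_{\xi'\in S}u(\xi').
$$

Summed over $\xi$, the right side is at most $dZ_u(A)$. By concavity, $\sqrt p+\sqrt{1-p}-1\ge\frac45p$ on $[0,\frac12]$. Therefore

$$
\sum_\xi u(\xi)\min\{p_0(\xi),p_1(\xi)\}\le\tfrac54d .
$$

The left side is the average distance from the members of $A$ to their coordinatewise majority. At least half of $A$ is thus within $5d/2$ of the majority. Take these members as $V'$, and use $Z_u(V')\le Z_u(A)$. □

*Proof of Theorem 4.1.* We reduce to a finite problem, cover a large part of it with one mixture, and repeat.

**Step 1. Reduction to a finite problem.** Choose $\mathcal H_0\subseteq\mathcal H$ with one member for each pass/fail pattern on $(z_i)_{i\in I}$. Then $|\mathcal H_0|\le2^N$, and it suffices to treat $h\in\mathcal H_0$.

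A *test* is a pair $\xi=(i,x')$ with $x'\in\mathcal B(x_i)$. Write $h(\xi)=\mathbb 1[\ell(h(x'),y_i)>s_i]$. For each $i$, keep a finite set $\Xi_i$ of tests $(i,x')$ that realizes every pattern such tests induce on $\mathcal H_0$. Let $\Xi=\bigcup_i\Xi_i$. As a subset of $\{0,1\}^\Xi$, the class $\mathcal H_0$ has VC dimension at most $d$. A member passes $z_i$ exactly when it vanishes on $\Xi_i$.

Put $M=320d$ and $K=\lceil65L\rceil$. We prove the following claim.

> For every nonempty $V_0\subseteq\mathcal H_0$, one mixture $\pi$ on $\mathcal G_I$ satisfies the conclusion of the theorem for at least $e^{-644dK}|V_0|$ members of $V_0$.

**Step 2. The invariants.** We maintain a nonempty $V\subseteq V_0$, example weights $W_i>0$, and test coefficients $a(\xi)\ge0$. Define

$$
u(\xi)=W_i\,a(\xi)\quad(\xi\in\Xi_i),\qquad
\alpha_i(h)=\max\Big\{0,\,1-\sum_{\xi\in\Xi_i}a(\xi)h(\xi)\Big\}.
$$

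Note that $\alpha_i(h)=1$ whenever $h$ passes $z_i$. The invariants are:

- **(I1)** $\sum_iW_i\alpha_i(h)\le M$ for all $h\in V$.
- **(I2)** $V$ has $\|\cdot\|_u$-diameter at most $5d=M/64$.

They hold initially with $V=V_0$, $W_i=M/N$ and $a=0$. Invariant (I2) implies

$$
\sum_iW_i|\alpha_i(h)-\alpha_i(h')|\le M/64\qquad(h,h'\in V).\tag{A.3}
$$

**Step 3. One round.** Pick any $h'\in V$. Put $q_i=W_i\alpha_i(h')$ and $|q|=\sum_iq_i\le M$. There are two cases.

*Voting round: some $g\in\mathcal G_I$ has $\sum_{i:\,g\text{ fails }z_i}q_i\le|q|/8$.* Record $g$. Double $W_i$ wherever $g$ fails $z_i$, and then multiply all $W_i$ by $64/73$. By (I1) and (A.3), for every $h\in V$ the new sum in (I1) is at most

$$
\frac{64}{73}\Big(M+\frac M8+\frac M{64}\Big)=M .
$$

The new $u$ is at most twice the old one.

*Attack round: no such $g$ exists.* Then $|q|>0$. By Lemma A.1, every mixture $w$ on $\mathcal H_0$ has $\sum_iq_i\varphi(w,z_i)>|q|/32$. Apply the minimax theorem to the finite game in which one player picks $h\in\mathcal H_0$, the other picks a test $\xi_i\in\Xi_i$ for each $i$, and the payoff is $\sum_iq_ih(\xi_i)$. It gives distributions $\nu_i$ on $\Xi_i$ such that, writing $\nu_i(h)=\sum_\xi\nu_i(\xi)h(\xi)$,

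$$
\sum_iq_i\,\nu_i(h)\ge|q|/32\qquad\text{for all }h\in\mathcal H_0 .
$$

Increase $a(\xi)$ by $\alpha_i(h')\nu_i(\xi)$ for $\xi\in\Xi_i$, and then multiply all $W_i$ by $65/64$. In terms of the old values,

$$
\begin{aligned}
\alpha_i^{\rm new}(h)&=\max\{0,\ \alpha_i(h)-\alpha_i(h')\nu_i(h)\}\\
&\le\alpha_i(h')(1-\nu_i(h))+|\alpha_i(h)-\alpha_i(h')|.
\end{aligned}
$$

So for every $h\in V$ the new sum in (I1) is at most

$$
\frac{65}{64}\Big(\frac{31}{32}M+\frac M{64}\Big)\le M .
$$

The new $u$ is at most $2(u+u')$, where $u'(\xi)=q_i\nu_i(\xi)$ has total mass $|q|\le M$.

In both cases (I1) is preserved, and by (A.2) the value $Z_u(V)$ grows by a factor of at most $2^de^M$. End the round by replacing $V$ with the subset that Lemma A.2 gives for the new $u$. This restores (I2) and keeps (I1). Over the whole round, $\Gamma_u(V)$ falls by a factor of at most $\sqrt2\cdot2^de^M\le e^{322d}$.

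**Step 4. After $K$ rounds.** Initially $\Gamma_u(V)=\sqrt{|V_0|}$, and always $\Gamma_u(V)\le\sqrt{|V|}$. Hence the final set has $|V|\ge e^{-644dK}|V_0|$.

Let $v$ be the number of voting rounds. Let $\pi$ be uniform on the recorded voters, counted with multiplicity. If $v=0$, let $\pi$ be the point mass at $g_0$. If $b_i$ of the recorded voters fail $z_i$, then

$$
W_i=\frac MN\Big(\frac{65}{64}\Big)^{K-v}\Big(\frac{64}{73}\Big)^v2^{b_i}.
$$

Fix $h$ in the final $V$. By (I1), at most $d$ of the indices that $h$ passes have $W_i\ge M/d$. Since $(65/64)^K\ge e^{K/65}\ge N/d$, every index with $W_i<M/d$ satisfies

$$
2^{b_i}<\Big(\frac{65\cdot73}{64^2}\Big)^v\le2^{v/4}.
$$

For such an index $b_i<v/4$, and in particular $v>0$. This proves the claim.

**Step 5. Repetition.** Apply the claim repeatedly to the members of $\mathcal H_0$ not yet covered. After $\lceil Ne^{644dK}\rceil$ repetitions, at most $2^Ne^{-N}<1$ remain. Since $\ln N\le L+\ln d\le2dL$, the resulting family has size at most $e^{CdL}$. □

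### A.2 Proofs of the Upper Bound

*Proof of Theorem 3.1.* We may assume $\varepsilon\le1$, since otherwise the bound is trivial. It suffices to prove that, with probability at least $1-\delta$,

$$
\mathcal R_{\mathcal D_j}(\tilde h)\le\mathcal R_{\widehat{\mathcal D}_j}(h)+CU\varepsilon\qquad\text{for all }h\in\mathcal H,\ j\in[t].\tag{A.4}
$$

Indeed, $\mathcal R_{\mathcal T}(\tilde h)\le\sum_j\lambda_j\mathcal R_{\mathcal D_j}(\tilde h)+\mathrm{disc}_{\widetilde{\mathcal H}}(\mathcal T,\mathcal D_\lambda)$ by definition. We will use $\ln t\le L$ and $\ln N\le2dL$.

**Step 1. The validation scores are reliable.** Consider one trial and any $\tau>0$. With probability at least $1-e^{-\tau}$, the number $n_j=|S_j\setminus I|$ is at least $n/2-\sqrt{n\tau/2}$.

Condition on $I$ and $(z_i)_{i\in I}$, which fixes $\mathcal F$. The remaining marked examples are independent. By (2), a given $f\in\mathcal F$ fails each of those in $S_j$ with probability $\mathcal R_{\mathcal D_j}(f)/U$. With probability at least $1-e^{-\tau}$, it therefore fails at least $n_j\mathcal R_{\mathcal D_j}(f)/U-\sqrt{n\tau/2}$ of them. On these two events,

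$$
\mathcal R_{\mathcal D_j}(f)\le\widehat E_j(f)+U\sqrt{8\tau/n}.
$$

Take $\tau=\ln(4kt\,e^{CdL}/\delta)$, with $C$ from Theorem 4.1. Then $\tau=O(dL+\ln(1/\delta))$. By a union bound, with probability at least $1-\delta/2$,

$$
\mathcal R_{\mathcal D_j}(f)\le\widehat E_j(f)+CU\varepsilon\tag{A.5}
$$

for every trial, every $f$ in its list and every $j$.

**Step 2. One trial serves a given hypothesis.** Fix the sample and any $h\in\mathcal H$. We show that, with probability at least $1/2$ over one trial, some $f\in\mathcal F$ satisfies

$$
\widehat E_j(f)\le\mathcal R_{\widehat{\mathcal D}_j}(h)+CU\varepsilon\qquad\text{for all }j.\tag{A.6}
$$

The score $\widehat E_j(h)$ is a sum of $n$ independent variables in $[0,2U/n]$, and by (2) its mean is $\mathcal R_{\widehat{\mathcal D}_j}(h)$. So, with probability at least $3/4$,

$$
\widehat E_j(h)\le\mathcal R_{\widehat{\mathcal D}_j}(h)+U\sqrt{2\ln(4t)/n}\qquad\text{for all }j.\tag{A.7}
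$$

Next, condition on the marks. The set $\mathcal G=\mathcal G_{[N]}$ is then fixed, and it contains $\mathcal G_I$ for every $I$. Counting multisets and using $m\ge d$ gives

$$
|\mathcal G|\le1+\binom{N+m-1}{m}\le1+\big(e(N/d+1)\big)^m\le e^{3mL}.
$$

Let $r=\lceil1/\varepsilon\rceil$. For $J\in\mathcal G^r$, consider the indices $i\in S_j$ such that $h$ passes $z_i$ and at least $r/2$ entries of $J$ fail $z_i$. This set does not depend on $I$. Let $X_{j,J}$ and $Y_{j,J}$ count its members inside and outside $I$.

Since $(e^{1/2}+e^{-3/2})/2<1$, we have $\mathbb E\,e^{(Y_{j,J}-3X_{j,J})/2}\le1$. By Markov's inequality and a union bound, with probability at least $3/4$,

$$
Y_{j,J}\le3X_{j,J}+2\tau'\quad\text{for all }j,J,\qquad\text{where }\tau'=\ln(4t)+3mrL.\tag{A.8}
$$

Suppose (A.7) and (A.8) hold. Take the mixture $\pi\in\Pi$ that Theorem 4.1 gives for $h$. Put $f=\mathrm{Vote}(\pi)$, and draw $J\sim\pi^r$.

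- If $f$ fails $z_i$, then by (3) at least $r/2$ entries of $J$ fail $z_i$ with probability at least $1/2$.
- If $\pi\{g:g\text{ fails }z_i\}\le1/4$, then by Hoeffding's inequality that probability is at most $e^{-r/8}$.

Thus $\mathbb E_JX_{j,J}\le d+ne^{-r/8}$, and

$$
|\{i\in S_j\setminus I:h\text{ passes and }f\text{ fails }z_i\}|\le2\,\mathbb E_JY_{j,J}\le6d+6ne^{-r/8}+4\tau'.
$$

The right side is at most $Cn\varepsilon$, because $dL\le n\varepsilon^2$, $r\le2/\varepsilon$ and $e^{-r/8}\le8\varepsilon$. Hence $\widehat E_j(f)\le\widehat E_j(h)+CU\varepsilon$, and (A.7) gives (A.6).

**Step 3. Some trial serves each hypothesis.** Fix the sample. Round the $N$ adversarial losses of each $h$ down to multiples of $U/n$, and choose one representative for each resulting vector. There are at most $(n+1)^N$ representatives, and they do not depend on the trials.

Given the sample, the trials are independent. So, except with probability $(n+1)^N2^{-k}\le\delta/2$, every representative satisfies (A.6) in some trial. The training risks of any $h$ are within $U/n\le U\varepsilon$ of those of its representative. By the choice of $\tilde h$, inequality (A.6) therefore holds for every $h$ with $f=\tilde h$, in the trial selected for $h$ and with a larger constant. Together with (A.5), this proves (A.4). □

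*Proof of Corollary 3.2.* Fix $h^\star\in\mathcal H$ with $\max_j\mathcal R_{\mathcal D_j}(h^\star)\le\mathrm{OPT}+U/n$. By Hoeffding's inequality for $h^\star$ and the choice of $\hat h$, with probability at least $1-\delta/2$,

$$
\max_j\mathcal R_{\widehat{\mathcal D}_j}(\hat h)\le\mathrm{OPT}+\frac{2U}n+U\sqrt{\frac{\ln(2t/\delta)}{2n}} .
$$

Apply Theorem 3.1 with $\delta/2$ and minimize over $\lambda$. □

### A.3 Proofs of the Lower Bounds

**Lemma A.3.** *Consider instances indexed by a finite set $\Theta$ that differ in only one environment. Suppose this environment has density $\rho_\theta$ with respect to a fixed law $P_0$, with $\mathbb E_0\rho_\theta^2\le1+v$. Suppose each predictor is declared good for at most a fraction $\beta$ of $\Theta$. If $\beta e^{nv}\le1/4$, then for every learner there is a $\theta$ under which its output is good with probability at most $1/2$.*

*Proof of Lemma A.3.* Draw $\theta$ uniformly and, independently, run the learner with $P_0$ as the varying environment. Let $\Lambda_\theta$ be the product of $\rho_\theta$ over the $n$ examples from that environment. The average success probability on the true instances equals $\mathbb E[\Lambda_\theta\mathbb 1\{\hat f\text{ is good for }\theta\}]$. By Cauchy–Schwarz, this is at most $\sqrt{(1+v)^n\beta}\le1/2$. □

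*Proof of Theorem 3.3.* Steps 1–3 develop Example 1 and give the term $\ln(en/d)$. Step 4 gives the term $\ln(1+t/d)$.

**Step 1. Hyperplanes and parabolas.** Let $q$ be the power of two with $256(n/d)^{1/6}\le q<512(n/d)^{1/6}$, and put

$$
\gamma=512^{-3}\sqrt{d\ln q/n},\qquad\eta=\gamma/20 .
$$

Then $\gamma\le q^{-3}\sqrt{\ln q}\le q^{-2}$.

Let $\Omega=\mathbb F_q^{d+1}$, with last basis vector $\mathbf e$. Let $\mathcal X$ consist of $\Omega$, a point $o$, and a point $x_\omega$ for each $\omega=(a,b)\in\Omega^2$. Put

$$
\mathcal B(x_\omega)=\{x_\omega\}\cup\{a+sb+s^2\mathbf e:s\in\mathbb F_q\},
$$

and $\mathcal B(x)=\{x\}$ elsewhere. For $\theta\in\mathbb F_q^d$, let $l_\theta(x)=x_{d+1}-\sum_{i\le d}\theta_ix_i$. Let $h_\theta$ be $+1$ on $\{x\in\Omega:l_\theta(x)=0\}$ and $-1$ on the rest of $\mathcal X$.

This class has VC dimension at most $d$. Indeed, a shattered set lies in $\Omega$, and some $h_\theta$ is positive on all of it. For each of its points, some $h_{\theta'}$ is positive on exactly the others. The vector $\theta'-\theta$ is then orthogonal to the first $d$ coordinates of the others, but not to those of this point. These coordinate vectors are therefore linearly independent.

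Let $P_0$ be uniform on $\Omega^2$. For $F\subseteq\Omega$, put

$$
X_F(\omega)=|\{s:a+sb+s^2\mathbf e\in F\}|,\qquad\chi_F=\mathbb 1[X_F\ge1].
$$

Under $P_0$, the $q$ points $a+sb+s^2\mathbf e$ are uniform and pairwise independent. Also $\chi_F\ge X_F-\binom{X_F}2$, with equality when $X_F\le2$. For a set $F$ of density $1/q-\Delta$, and with $p=\frac{q+1}{2q}$, this gives

$$
\mathbb E_0\chi_F\ge q\Big(\frac1q-\Delta\Big)-\binom q2\Big(\frac1q-\Delta\Big)^2=p-\Delta-\binom q2\Delta^2.\tag{A.9}
$$

Write $\chi_\theta$ for $\chi_F$ when $F=\ker l_\theta$. We have $l_\theta(a+sb+s^2\mathbf e)=s^2+l_\theta(b)s+l_\theta(a)$, which has at most two roots. So (A.9) is an equality with $\Delta=0$, and $\mathbb E_0\chi_\theta=p$.

For $\theta\ne\theta'$ the forms $l_\theta,l_{\theta'}$ are linearly independent, so $\chi_\theta$ and $\chi_{\theta'}$ are independent. Put $\sigma=\sqrt{p(1-p)}\in[0.49,0.5]$. The functions $\psi_\theta=(\chi_\theta-p)/\sigma$ are then centered, orthonormal under $P_0$, and bounded by $2$ in absolute value.

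**Step 2. The environments.** Put $R^\star=p-\gamma\sigma\ge\frac12$ and $\mu=R^\star/(1-1/q)\in[\frac12,1]$.

- With probability $\mu$, environment $\mathcal D_1$ gives a uniform point of $\Omega$ with label $+1$. Otherwise it gives $(o,-1)$.
- Environment $\mathcal D_2$ gives $(x_\omega,-1)$, where $\omega$ has density $1-\gamma\psi_\theta$ with respect to $P_0$.
- Any further environments equal $\mathcal D_1$.

Only $\mathcal D_2$ depends on $\theta$. The hypothesis $h_\theta$ has risk $R^\star$ in every environment, so $\mathrm{OPT}\le R^\star$. Call $f$ *good* for $\theta$ if all its risks are at most $R^\star+\eta$.

**Step 3. A predictor is good for at most three values of $\theta$.** Let $f$ be good for $\theta$, and put $F=\{x\in\Omega:f(x)=+1\}$. Its risk on $\mathcal D_1$ forces $F$ to have density at least $1/q-\eta/\mu\ge1/q-2\eta$. Thus $F$ has a subset of density $1/q-\Delta$ with $0\le\Delta\le2\eta$. By (A.9) and monotonicity in $F$,

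$$
\mathbb E_0\chi_F\ge p-2\eta-2q^2\eta^2\ge p-3\eta .
$$

Its risk on $\mathcal D_2$ now gives

$$
p-\gamma\sigma+\eta\ge\mathbb E_0[\chi_F(1-\gamma\psi_\theta)]\ge p-3\eta-\gamma\,\mathbb E_0[\chi_F\psi_\theta].
$$

Hence $\mathbb E_0[\chi_F\psi_\theta]\ge\sigma-\frac15>\frac14$. By Bessel's inequality,

$$
\sum_\theta(\mathbb E_0[\chi_F\psi_\theta])^2\le\mathrm{Var}_0(\chi_F)\le\tfrac14,
$$

so at most three values of $\theta$ qualify.

Apply Lemma A.3 with $\beta=3q^{-d}$ and $v=\gamma^2$. Its condition holds because $\beta e^{n\gamma^2}\le3q^{-d/2}\le3/16$. Since $\ln q\ge\frac16\ln(en/d)$, the excess risk exceeds $\eta\ge c\sqrt{d\ln(en/d)/n}$ with probability at least $1/2$.

**Step 4. Many environments.** In this step put $k=\lfloor(t-3)/d\rfloor$. If $k<2^{12}$, then $\ln(1+t/d)$ is bounded and Step 3 suffices. Otherwise $1+t/d\le k^2$. We use a new instance, with $\gamma=\min\{1/6,\sqrt{d\ln k/(32n)}\}$.

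For each block $b\in[d]$, take points $u_{b,0},\dots,u_{b,k}$, points $x_{b,1},\dots,x_{b,k}$, and a point $v_{b,A}$ for each $A\subseteq[k]$. The endpoints $u_{b,0}=u_0$ and $u_{b,k}=u_k$ are shared by all blocks. Put $\mathcal B(v_{b,A})=\{v_{b,A}\}\cup\{x_{b,i}:i\in A\}$, and $\mathcal B(x)=\{x\}$ elsewhere.

For $\theta\in[k]^d$, let $h_\theta$ be positive exactly on the points $u_{b,i}$ with $i<\theta_b$ and the points $x_{b,\theta_b}$. For two points of one block, the sets of $\theta$ that make them positive are nested or disjoint. No such pair is shattered, so the VC dimension is at most $d$.

The environments are as follows.

- For each $b\in[d]$ and $i\in[k]$, one is uniform on $(u_{b,i-1},-1)$, $(u_{b,i},+1)$ and $(x_{b,i},+1)$. Every hypothesis has risk $2/3$ here.
- Two are the point masses at $(u_0,+1)$ and $(u_k,-1)$. Copies of these fill any unused places.
- The last gives $(v_{b,A},-1)$ with $b$ uniform. The set $A$ contains $\theta_b$ with probability $2/3$ and each other index with probability $2/3+\gamma$, independently.

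Thus $\mathrm{OPT}\le2/3$. Call $f$ good for $\theta$ if all its risks are at most $2/3+\gamma/2$.

A good $f$ has $f(u_0)=+1$ and $f(u_k)=-1$. So each block has a least index $\hat\theta_b$ with $f(u_{b,\hat\theta_b-1})=+1$ and $f(u_{b,\hat\theta_b})=-1$. The risk of $f$ in the corresponding environment is below $1$, which forces $f(x_{b,\hat\theta_b})=+1$. Its risk in the last environment is then at least

$$
\frac23+\frac\gamma d\,|\{b:\hat\theta_b\ne\theta_b\}| .
$$

Hence $\theta$ agrees with $\hat\theta$, which depends only on $f$, in at least $d/2$ blocks. At most a fraction $\beta=2^dk^{-d/2}$ of all $\theta$ do so.

Let $P_0$ be the version of the last environment in which every index has probability $2/3+\gamma$. Then

$$
\mathbb E_0\rho_\theta^2=1+\frac{\gamma^2}{(2/3+\gamma)(1/3-\gamma)}\le1+8\gamma^2,
\qquad \beta e^{8n\gamma^2}\le(2k^{-1/4})^d\le\tfrac14 .
$$

By Lemma A.3, the excess risk exceeds $\gamma/2\ge c\min\{1,\sqrt{d\ln(1+t/d)/n}\}$ with probability at least $1/2$. Choosing the construction with the larger bound proves the theorem. □

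*Proof of Proposition 3.4.* Let $N=tn$, and let $q\ge N/\eta$ be a power of two. Index the hypotheses by the polynomials $p$ over $\mathbb F_q$ of degree at most $N$. Let $b(p)\in\{\pm1\}$ record whether the coefficient of degree $N$ lies in a fixed half of $\mathbb F_q$.

The input space has points $o$, $u_p^b$, $x_{a,a'}$ and $x_{a,a'}^b$, for all polynomials $p$, signs $b$, and $a,a'\in\mathbb F_q$. Define

$$
h_p(o)=b(p),\qquad h_p(x_{a,a'})=+1,\qquad h_p(x^b_{a,a'})=b,\qquad
h_p(u^b_{p'})=\begin{cases}-b,&p'=p,\\ \phantom{-}b,&p'\ne p.\end{cases}
$$

At any point other than $o$, all hypotheses but at most one agree. No two such points are shattered, so the VC dimension is at most $2$. The nontrivial perturbation sets are

$$
\mathcal B(x_{a,a'})=\{x_{a,a'}\}\cup\{u_p^{+1}:p(a)\ne a'\},\qquad
\mathcal B(x^b_{a,a'})=\{x^b_{a,a'},o\}\cup\{u_p^{b}:p(a)\ne a'\}.
$$

Given $p$, let $\mathcal D$ give $(x_{a,p(a)},+1)$ and let $\mathcal T$ give $(x^{b(p)}_{a,p(a)},b(p))$, with $a$ uniform. Then $h_p$ has risk $0$ on both. Any other polynomial agrees with $p$ at no more than $N$ points, so both risks of its hypothesis lie in $[1-\eta,1]$. Thus $\mathrm{OPT}=0$ and $\mathrm{disc}_{\mathcal H}(\mathcal T,\mathcal D)\le\eta$.

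Draw $p$ uniformly. The sample reveals $p$ at no more than $N$ points, and these values are independent of its coefficient of degree $N$. Hence $\hat f(o)\ne b(p)$ with probability $1/2$, and for some fixed $p$ this probability is at least $1/2$. On that event $\mathcal R_{\mathcal T}(\hat f)=1$, because $o$ lies in the perturbation set of every target example. □
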